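# Pattern Similarity Counts Vertices: Longest Common Subsequences of Anonymous Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The network embedding method PSNE weights each edge by a *pattern similarity*, the normalized length of the longest common subsequence (LCS) of two anonymous walks started at its endpoints. We ask what this score measures. Two obstacles stand in the way. (1) The classical counting bound for the LCS is never sublinear on graphs of bounded degree. (2) Anonymous labels depend on the whole history of the walk.

We prove that, up to a universal power and a necessary term for hubs, the score only counts distinct vertices. Let $\rho$ be the expected smaller number of distinct vertices in the two walks, divided by their length. On every connected regular graph with $n$ vertices, the score lies between $\rho$ and $C(\rho+1/n)^c$, for absolute constants $C,c>0$. This remains true if the labels are renamed optimally. On an infinite vertex-transitive graph, the score of long walks therefore tends to zero exactly when the graph is recurrent.

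The main tool is an LCS bound for reversible Markov chains that needs no mixing assumption. It implies that a walk of length $t$ on any infinite connected graph of bounded degree has expected LCS $O(t^{1-c})$ with every fixed word of length $t$.

## 1 Introduction

An anonymous walk replaces each vertex of a random walk by its rank in the order of discovery. The result describes the shape of the walk without naming any vertex, so walks from distant parts of a network can be compared [2, 3]. Lin et al. [1] use this idea in PSNE. They sample anonymous walks from the two endpoints of an edge and compute the normalized LCS. This score weights the edge when rows of the Personalized PageRank (PPR) matrix are averaged.

One contribution to the score has nothing to do with resemblance. If both walks discover at least $k$ vertices, then both anonymous walks contain $1,2,\dots,k$. Only the rest of the score can reflect a shared pattern of returns. **Can the score be large when this trivial contribution is small?** For individual words it can, since $1,2,3,1,2,3,\dots$ matches itself perfectly. For random walks, the question raises two difficulties.

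(1) **Random walks on sparse graphs are far from independent letters.** The counting argument of Chvátal and Sankoff [5] bounds the expected LCS of two labeled walks of length $t$ by $et/\sqrt d$, where $d$ is the minimum degree. This does not improve as the graph grows. Nor can we rely on mixing: on a path or a planar grid, the walk keeps returning to the same regions at every time scale.

(2) **Anonymization creates matches.** Two walks with no vertex in common can have identical anonymous forms. A bound for labeled walks therefore does not transfer directly.

We overcome both difficulties and answer the question negatively, unless hubs intervene. Our contributions are the following.

- We prove a power-saving LCS bound for reversible chains (Theorem 1). It shows that the Chvátal–Sankoff constant of every connected $n$-vertex graph with maximum degree at most $n^{1-\epsilon}$ is $O(n^{-c(\epsilon)})$ (Theorem 2).
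- We show that pattern similarity is polynomially equivalent to a count of distinct vertices, apart from terms for hubs and for small graphs (Theorem 3). For short walks or large degrees, we bound the difference explicitly (Theorem 4).
- We deduce that the score detects transience (Corollary 5), and that its average over edges is controlled by the diagonal of the PPR matrix (Corollary 6).

## 2 Related Work

### 2.1 Anonymous Walk Based Methods

Micali and Zhu [2] showed that the distributions of sufficiently long anonymous walks determine a ball around the starting vertex. Ivanov and Burnaev [3] built graph embeddings from these distributions, and Long et al. [4] used them in graph kernels. These results concern the whole distribution. PSNE [1] reduces a pair of distributions to one LCS score, and its error analysis sets that score to 1. We know of no analysis of the score itself. Maximizing the LCS over renamings gives the longest common parameterized subsequence, which is NP-hard to compute [13].

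### 2.2 Common Subsequences of Random Words

For two uniform random words over $k$ letters, the normalized expected LCS converges to a constant [5]. Kiwi, Loebl and Matoušek [6] proved that this constant is $(2+o(1))/\sqrt k$. For a fixed Markov or hidden Markov model, Houdré and Kerchev [7] and Khalifa [8] obtained convergence rates whose constants depend on mixing. The upper bound on the LCS limit in [8] compares stationary distributions, so it is trivial for two walks on the same graph.

Angel, Balka and Peres [9] proved that the longest increasing subsequence of a centered, finite-variance walk on the line has length $t^{1/2+o(1)}$. This controls the LCS with monotone words. To our knowledge, no $o(t)$ bound was known for arbitrary words on all infinite graphs of bounded degree, and no power saving was known even on $\mathbb Z$.

### 2.3 Multiscale Alignment Methods

We use the known principle that a long alignment is nearly linear at most scales. Mao and Rubinstein [11] use it to approximate the LCS, and Guruswami, He and Li [12] use a related regularity argument for deletion codes. Budzinski and Sénizergues [10] obtain a power saving for common subtrees of random trees by finding mismatches at many scales around one point. Our proof follows that outline. Their independence between scales comes from an exact decomposition of the Brownian tree, which a general graph lacks. We replace it by an operator-norm estimate (Lemma 2). We then pass from norms to probabilities as in the Varopoulos–Carne bound [14].

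## 3 Preliminaries

Let $G=(V,E)$ be a connected, simple, locally finite graph with $2\le n\le\infty$ vertices, where $1/\infty=0$. Write $d_v$ for the degree of $v$, $d$ for the minimum degree, and $P$ for the transition matrix. A walk of length $t$ is $X=(X_1,\dots,X_t)$, and $R(X)$ is its number of distinct vertices. The PPR matrix is $\Pi_\alpha=\sum_{i\ge0}\alpha(1-\alpha)^iP^i$. For $\kappa\ge1$, a *$\kappa$-hub* is a vertex with $d_v>\kappa d$.

**Alignments.** An alignment is a sequence of pairs $(i_k,j_k)$ that increases strictly in both coordinates. For words $x,y$, $\mathrm{LCS}(x,y)$ is the largest size of an alignment with $x_{i_k}=y_{j_k}$ for all $k$.

**Pattern Similarity.** The anonymous form $\mathrm{Ano}(x)$ replaces the $k$-th distinct letter of $x$ by $k$ wherever it occurs. For independent walks $X,Y$ of length $t$ from $u,v$, define

$$
wp_t(u,v)=\frac{\mathbb E\,\mathrm{LCS}(\mathrm{Ano}(X),\mathrm{Ano}(Y))}{t},\qquad
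\rho_t(u,v)=\frac{\mathbb E\min\{R(X),R(Y)\}}{t}.
$$

The first quantity is the mean of the score of [1] for walks of equal length.

We also allow the best renaming. Let $L^*(X,Y)$ be the largest size of an alignment such that $X_{i_k}=X_{i_l}\iff Y_{j_k}=Y_{j_l}$ for all $k,l$. Put $wp^*_t(u,v)=\mathbb E L^*(X,Y)/t$. The common subsequence $1,2,\dots,\min\{R(X),R(Y)\}$ and the definitions give

$$
\rho_t\le wp_t\le wp_t^*. \tag{1}
$$

**Problem Statement.** Bound $wp_t$ and $wp_t^*$ from above in terms of $\rho_t$, uniformly over graphs, starting vertices and lengths.

## 4 Our Proposed Analysis

We first treat labeled walks, then anonymous walks, and finally short walks. Theorems 1–3 are proved in the Appendix.

### 4.1 Common Subsequences of Reversible Walks

A *collision* of $X$ with a word $y$ is a pair $(i,j)$ with $X_i=y_j$. Let $N(X,y)$ be the number of collisions. A word with $t$ distinct letters has only $t$ collisions with itself, yet its LCS with itself is $t$. A reversible chain is unlikely to use its collisions so efficiently.

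**Theorem 1 (Few Collisions Force a Short LCS).** *For every $\beta\in(0,1]$ there are $c>0$ and $t_0$ with the following property. Let $X$ be a trajectory of length $t\ge t_0$, started at $u$, of a Markov chain on a countable set that is reversible with respect to a positive measure $\pi$. Then for every fixed nonempty word $y$ of at most $t$ states,*

$$
\Pr\big[\mathrm{LCS}(X,y)\ge t^{1-c}\ \text{ and }\ N(X,y)\le t^{2-\beta}\big]\le\frac1t\max_j\sqrt{\frac{\pi(y_j)}{\pi(u)}}.
$$

The idea is as follows. If collisions are sparse overall, then at many scales they must concentrate along the alignment. Since the alignment is nearly linear at most scales, the walk must visit prescribed sets on a nearly regular timetable. A reversible chain cannot keep such a timetable, because $P^m$ and $P^{m+k}$ are close in norm when $k$ is even and much smaller than $m$.

**Theorem 2 (Labeled Walks).** *For every $\epsilon\in(0,1]$ there are $C,c>0$ with the following property. Put $s=\min\{\sqrt t,n\}$ and suppose that all degrees of $G$ are at most $s^{1-\epsilon}d$. Then for every starting vertex and every $y\in V^t$,*

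$$
\mathbb E\,\mathrm{LCS}(X,y)\le C\,t\,s^{-c}.
$$

The word $y$ may be an independent second walk. Letting $t\to\infty$ on a finite graph bounds its Chvátal–Sankoff constant by $Cn^{-c}$. On an infinite graph of bounded degree, taking $\epsilon=1/2$ gives a power saving in $t$ whose exponent does not depend on the graph.

### 4.2 From Labeled Walks to Anonymous Walks

Once a label has been matched, it names a fixed vertex, and Theorem 1 applies to its later occurrences. Anonymity therefore helps only for a short time after the first match of each label. This leads to our main result.

**Theorem 3 (Pattern Similarity Counts Vertices).** *There are absolute constants $C$ and $0<c\le1$ such that for all $G,u,v,t$ and all $\kappa\ge1$,*

$$
\rho_t(u,v)\le wp_t(u,v)\le wp^*_t(u,v)\le C\sqrt\kappa\,\Big(\rho_t(u,v)+\frac1n\Big)^{c}+\eta_\kappa,
$$

*where $\eta_\kappa$ is the expected fraction of its $t$ positions that the walk from $u$ spends at $\kappa$-hubs.*

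On a regular graph we take $\kappa=1$, and then $\eta_\kappa=0$.

**Remark.** The proof uses nothing about $Y$ except its independence from $X$. The second walk may thus run on a different graph. Our exponent $c$ is very small, so Theorem 3 is informative only for long walks.

### 4.3 Explicit Bounds for Short Walks

The walks sampled in [1] have at most ten vertices and may have unequal lengths. The next theorem covers this regime. It uses the counting method of [5] in the following form.

**Lemma 1.** *Let $\xi\ge0$ be an integer random variable with $\Pr[\xi\ge k]\le x^{2k}/k!^2$ for all $k\ge1$, where $x\ge0$. Then $\mathbb E e^{2\xi}\le e^{2ex}$ and $\mathbb E\xi\le ex$.*

*Proof.* We have $\mathbb Ee^{2\xi}\le\sum_{k\ge0}((ex)^k/k!)^2\le e^{2ex}$. Jensen's inequality gives the second claim. ∎

**Theorem 4.** *Let $X,Y$ be independent walks of lengths $t,t'$, and let $\Delta=\mathrm{LCS}(\mathrm{Ano}(X),\mathrm{Ano}(Y))-\min\{R(X),R(Y)\}$. Then*

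$$
0\le\mathbb E\Delta\le\min\Big\{e\sqrt{tt'/d},\ \ \mathbb E[t-R(X)]\cdot\mathbb E[t'-R(Y)]\Big\}.
$$

*Proof.* We have $\Delta\ge0$ as in (1). A longest common subsequence has at most $\min\{R(X),R(Y)\}$ distinct labels. Delete the first occurrence of each. At least $\Delta$ pairs remain, and each is a repeat visit in both walks. Hence

$$
\Delta\le\min\{t-R(X),\,t'-R(Y)\}\le(t-R(X))(t'-R(Y)).
$$

Independence gives the second bound.

Now fix $Y$ and $k$ positions in each word. At each chosen position, $X$ must step to the previously visited vertex that carries a prescribed label. Given the past, this has probability at most $1/d$. Thus $\Pr[\Delta\ge k]\le\binom tk\binom{t'}kd^{-k}$, and Lemma 1 applies with $x=\sqrt{tt'/d}$. ∎

**Remark.** Suppose that the number of vertices discovered from $v$ stochastically dominates the number discovered from $u$. Then $\rho_t(u,v)\ge\rho_t(u,u)$, so $wp_t(u,v)\ge wp_t(u,u)-e/\sqrt d$. Up to this error, $u$ scores at least as well with $v$ as with itself, however different their neighborhoods are.

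## 5 Analytical Results

We report no experiments. Instead, we use the theorems to settle three research questions.

- **RQ1:** On which homogeneous graphs does the score of long walks stay positive?
- **RQ2:** How much of the score is already visible in the PPR matrix?
- **RQ3:** Are the hypotheses and the loss of a power necessary?

Write $r_t(u)=\mathbb ER(X)/t$ for the walk from $u$. Since $ab\le\min\{a,b\}\le a$ on $[0,1]$,

$$
r_t(u)\,r_t(v)\le\rho_t(u,v)\le r_t(u). \tag{2}
$$

### 5.1 Transience Testing

**Corollary 5.** *Let $G$ be infinite and vertex-transitive, and let $q$ be the probability that the walk never returns to its start. If $q>0$, then $wp_t\ge q^2$ for all $t$. If $q=0$, then $wp_t$ and $wp^*_t$ tend to $0$.*

*Proof.* Let $\tau$ be the first return time. Counting each vertex at its last visit gives $r_t=\frac1t\sum_{k=0}^{t-1}\Pr[\tau>k]$, which decreases to $q$. Apply (2) and Theorem 3. ∎

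With the classical range estimates [15], the score is $O(t^{-c/2})$ on $\mathbb Z$ and $O((\log t)^{-c})$ on $\mathbb Z^2$. It is bounded away from zero on $\mathbb Z^3$.

### 5.2 Comparison with the PPR Matrix

PSNE evaluates the score on uniformly sampled edges.

**Corollary 6.** *Let $G$ be finite, $t\ge2$, and $\pi(z)=d_z/(2|E|)$. Let $\overline{wp}$ be the mean of $wp_t(u,v)$ over a uniform oriented edge $(u,v)$, and put*

$$
\psi=\frac1t\sum_{z}\frac{\pi(z)}{\Pi_{1/t}(z,z)}.
$$

*Then, with absolute constants $C',c>0$ and for every $\kappa\ge1$,*

$$
\psi^2/8\le\overline{wp}\le C'\sqrt\kappa\,(\psi+1/n)^c+\pi(\{z:d_z>\kappa d\}).
$$

*Proof.* Stop a walk with probability $1/t$ at each vertex, and let $\zeta$ be its length. From $u$, it visits $z$ with probability $\Pi_{1/t}(u,z)/\Pi_{1/t}(z,z)$. Since $\pi\Pi_{1/t}=\pi$, its expected number of distinct vertices from a stationary start is $t\psi$.

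Let $\bar r=\sum_u\pi(u)r_t(u)$. We have $\Pr[\zeta\ge t]\ge1/e$ and $\mathbb E\lceil\zeta/t\rceil\le2$. Monotonicity and subadditivity of $R$ therefore give $\bar r/e\le\psi\le2\bar r$. The upper bound now follows from Theorem 3, (2) and Jensen's inequality.

Deleting the first vertex of a walk shows that $r_t(u)\le2\sum_vP(u,v)r_t(v)$. By (2),

$$
\overline{wp}\ge\tfrac12\sum_u\pi(u)r_t(u)^2\ge\bar r^2/2\ge\psi^2/8. \qquad ∎
$$

### 5.3 Tightness Analysis

**A power must be lost.** Take the complete graph on $n$ vertices and $t=n^2$, so that $\rho_t\le1/n$. With probability $1-o(1)$, both walks cover the graph within $n^{3/2}$ steps. From then on, their labels are independent walks on the complete graph on $\{1,\dots,n\}$.

Cut both label sequences into pieces of length $b=\lceil\sqrt n\rceil$. A piece of the first has $O(1)$ expected repeats, so it has at least $b/2$ distinct labels with probability $1-o(1)$. The corresponding piece of the second avoids them with probability at most $(1-b/(2n))^{b-1}\to e^{-1/2}$. Hence $wp_t\ge1/(3\sqrt n)$ for large $n$. Theorem 3 therefore fails for $c>1/2$, and the order $d^{-1/2}$ in Theorem 4 is optimal.

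**Hubs matter.** For two leaves of a star and $t=n^2$, every second label is 2. Thus $wp_t\ge\lfloor t/2\rfloor/t$, although $\rho_t\le1/n$. The same graph shows that Theorem 2 fails for $\epsilon=0$.

**Reversibility matters.** On a directed cycle, $wp_t=1$ while $\rho_t\le n/t$.

**The ratio of weights in Theorem 1 matters.** A nearest-neighbor walk on $\mathbb Z$ from 0, with step probabilities $2/3$ to the right and $1/3$ to the left, is reversible. It has at most $t$ collisions with $(1,\dots,t)$, but its LCS with that word is linear.

## 6 Conclusion

On large undirected graphs without dominant hubs, two anonymous walks have a long common subsequence only if they keep discovering vertices. No renaming of the labels changes this. The reason is that a reversible walk cannot follow a prescribed word, even when most letters may be skipped. We have not determined the best exponents in Theorems 2 and 3, even on $\mathbb Z$.

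## 7 Appendix

### 7.1 Analysis of Reversible Chains

In this subsection, $P$ is any transition matrix reversible with respect to $\pi$. Norms are operator norms on $\ell^2(\pi)$, where $P$ is a self-adjoint contraction. We use three standard facts.

- If $0\le T\le T'$ entrywise, then $\|T\|\le\|T'\|$.
- Every entry satisfies $T(u,v)\le\|T\|\sqrt{\pi(v)/\pi(u)}$.
- For even $k\ge0$ and $m\ge1$, $\|P^{m+k}-P^m\|\le\max_{0\le x\le1}x^m(1-x^k)\le k/m$.

Fix integers $D\ge6$ and $B\ge1$. A *test* is a triple $(f,s,\ell)$, where $f\ge0$ is a function on the states, $s$ is an integer, and $\ell$ is a positive integer. Put $a=4DB\ell$. The chain *passes* the test if

$$
B\sum_{|i-s|\le\ell}f(X_i)>\sum_{|i-s|\le a}f(X_i).
$$

We call the two summation ranges the *short window* and the *long window*. The *zone* of the test is $[s-Da,s+Da]$.

**Lemma 2.** *Fix $q$ tests with disjoint zones inside $[1,\tau]$. If $X_1=u$, then the probability that all tests are passed and $X_\tau=v$ is at most $(4/D)^q\sqrt{\pi(v)/\pi(u)}$.*

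*Proof.* Consider one test. Let $T(z,z')$ be the probability that the chain, placed at $z$ at time $s-a$, passes the test and is at $z'$ at time $s+a$. Then $0\le T\le P^{2a}$, so $\|T\|\le1$.

Put $g=(D-1)a$. For the $DB$ shifts $k\in\{0,4\ell,\dots,4\ell(DB-1)\}$, let

$$
T_k=P^{g+k}\,T\,P^{g-k}.
$$

This is the transition kernel across the zone, restricted to paths that pass $(f,s+k,\ell)$.

The short windows of the shifted tests are disjoint, and all of them lie in every one of the long windows. A shift can therefore pass only if its short window carries more than a $1/B$ share of the total weight of the short windows. So at most $B$ shifts pass on any path. It follows that $\sum_kT_k\le BP^{2Da}$ entrywise, and the average of the $T_k$ has norm at most $1/D$.

Every shift is even and smaller than $a$, so $\|T_k-T_0\|\le2k/(g-k)\le2/(D-2)$. Hence

$$
\|T_0\|\le\frac1D+\frac2{D-2}\le\frac4D.
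$$

By the Markov property, the probability in the lemma is the $(u,v)$ entry of a product of $q$ such kernels and powers of $P$. This product has norm at most $(4/D)^q$. ∎

**The Proof of Theorem 1.** We show that the event in the theorem forces $X$ to pass one of a small number of fixed lists of tests.

*Step 0: constants.* Put $\theta=\beta/4$ and make the following choices in order.

1. Choose an integer $D\ge6$ with $(4/D)^{\theta/2}\le1/8$.
2. Choose an integer $M$ so large that $M^\theta\ge45$ and $(2W+1)/M\le\theta/8$, where $B=\lceil M^{1-\theta}\rceil$ and $W=64D^2B$.
3. Choose an integer $h\ge2$ so large that $2^S\ge324M^{13}H^4$, where $H=M^h$ and $S=M^{h-1}$.
4. Put $\gamma=\frac1H\min\{x-1-\ln x: x>0,\ |x-1|\ge1/H\}>0$. Choose $c>0$ with $4c\le\theta$ and $4ch\ln M\le\gamma\theta/4$.

Let $Q=\lfloor(1-c)\log_Mt\rfloor$. Take $t_0$ so large that $t\le M^{(1+2c)Q}\le M^{2Q}$ and $h\le\theta Q/8$ for all $t\ge t_0$.

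Suppose that the event in the theorem occurs. Fix an alignment of $L=M^Q$ collisions $(i_k,j_k)$, and put $i_0=j_0=0$. Arrange $1,\dots,L$ as the leaves of a complete $M$-ary tree. A *block* of height $r$ is the set $b=(k,k']$ of the $M^r$ leaves below a node. Define

$$
I_b=(i_k,i_{k'}],\qquad J_b=(j_k,j_{k'}].
$$

Let $N(I,J)$ count the collisions in $I\times J$, and put $N_b=N(I_b,J_b)\ge1$.

Let $b_0\subset b_1\subset\dots\subset b_Q$ be the blocks containing a uniformly random leaf. In Steps 1–3 the trajectory is fixed, and probabilities refer only to auxiliary choices such as this leaf.

*Step 1: many blocks are peaked.* Let $b$ have parent $p$. Let $J_b^+$ be the union of $J_{b'}$ over the children $b'$ of $p$ at most 22 places from $b$, including $b$. Call $b$ *peaked* if

$$
B\,N_b>N(I_p,J_b^+).
$$

Define $Z_r=\log_M\big(N(I_{b_{r+1}},J^+_{b_r})/N_{b_r}\big)\ge0$. Summing over the children $b$ of $p$ gives $\sum_bN(I_p,J_b^+)\le45N_p$. By concavity of the logarithm and $\log_M45\le\theta$,

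$$
\mathbb EZ_r\le\mathbb E\log_MN_{b_{r+1}}-\mathbb E\log_MN_{b_r}-1+\theta.
$$

Also $\log_MN_{b_Q}\le(2-4\theta)(1+2c)Q\le(2-3\theta)Q$. Telescoping gives $\sum_{r<Q}\mathbb EZ_r\le(1-2\theta)Q$.

If $b_r$ is not peaked, then $Z_r\ge1-\theta$. Since $(1-2\theta)/(1-\theta)\le1-\theta$, Markov's inequality yields

$$
\sum_{r=0}^{Q-1}\Pr[b_r\text{ is peaked}]\ge\theta Q. \tag{3}
$$

*Step 2: most blocks are straight.* The *cells* of a block $b$ of height $r\ge h$ are its $H$ descendants of height $r-h$. Call $b$ *straight* if, for every cell $b'$, both ratios $H|I_{b'}|/|I_b|$ and $H|J_{b'}|/|J_b|$ lie in $[1-1/H,1+1/H]$.

Put $A_r=\mathbb E\ln(|I_{b_r}||J_{b_r}|/M^{2r})$. By concavity, $A_r$ is nondecreasing. Moreover, $A_0\ge0$ and $A_Q\le2\ln(t/M^Q)\le4cQ\ln M$.

Each of the two families of ratios has mean 1 over the cells. Within a family, the mean of $-\ln x$ thus equals the mean of the nonnegative function $x-1-\ln x$. Consequently, $A_r-A_{r-h}\ge\gamma\Pr[b_r\text{ is not straight}]$. Summing gives

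$$
\sum_{r=h}^Q\Pr[b_r\text{ is not straight}]\le hA_Q/\gamma\le\theta Q/4. \tag{4}
$$

*Step 3: selecting disjoint peaks.* The *groups* of $b_r$ are its $S$ descendants of height $r-h+1$. Each group consists of $M$ cells. Choose an independent uniform offset $o\in\{0,\dots,M-1\}$.

A *slot* consists of a height $r\in[h,Q]$ and the index of a group of $b_r$. There are at most $SQ$ slots. The *cell of the slot* is child number $o$ of that group. Call the slot *useful* if all of the following hold:

- $b_r$ is straight;
- the group is not contained in $b_{r-1}$;
- $W\le o<M-W$;
- the cell of the slot is peaked.

For a uniform group index, the cell of the slot is a uniform block of height $r-h$. The second and third conditions fail with probabilities $1/M$ and $2W/M$. By (3) and (4), the expected number of useful slots is at least

$$
S\Big(\theta Q-h-\frac{\theta Q}4-\frac{(2W+1)Q}M\Big)\ge\frac{\theta SQ}2.
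$$

Fix a leaf and an offset with at least this many useful slots. Their groups are pairwise disjoint, because those used at height $r$ are distinct and lie in $b_r\setminus b_{r-1}$.

*Step 4: a short record.* For $h\le r\le Q$, let $w_r\ge1$ be the largest power of two not exceeding $|I_{b_r}|/H$. Define $w_r'$ in the same way from $J_{b_r}$. The *record* consists of:

- the collision $(i,j)$ at the chosen leaf and the last collision $(i_L,j_L)$;
- the offset and the set of useful slots;
- the sequences $(w_r)$ and $(w'_r)$;
- the endpoints of each $I_{b_r}$ and $J_{b_r}$, rounded down to multiples of $w_r$ and $w_r'$ respectively.

The sequence $\log_2w_r$ is nondecreasing with values in $[0,\log_2t]$, so it has at most $2^Qt$ possibilities. The interval $I_{b_r}$ contains $i$ and is shorter than $2Hw_r$. Given $i$ and $w_r$, each rounded endpoint thus has at most $3H$ possibilities. The same counts apply to $J_{b_r}$. The number of possible records is therefore at most

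$$
t^4\cdot M\cdot2^{SQ}\cdot\big(2^Qt\,(3H)^{2Q}\big)^2\le\big(2^S\cdot324M^{13}H^4\big)^Q\le4^{SQ}. \tag{5}
$$

*Step 5: the record specifies tests that $X$ passes.* Take a useful slot at height $r$, with cell $b$ and group $p$. The record determines the index $m\in\{0,\dots,H-1\}$ of $b$ among the cells of $b_r$.

Write $w=w_r$, $I_{b_r}=(x,z]$ and $\bar w=(z-x)/H\in[w,2w)$. By straightness, every cell has $I$-length in $[w/2,3w]$. Also, the left endpoint $x_m$ of $I_b$ satisfies $|x_m-x-m\bar w|\le m\bar w/H<2w$. From the rounded endpoints $\hat x,\hat z$, define

$$
s=\lfloor\hat x+m(\hat z-\hat x)/H\rfloor.
$$

Then $0\le x+m\bar w-s<2w$, so $|s-x_m|<4w$. Define $s'$ in the same way from $J_{b_r}$ and $w'=w'_r$.

The cell $b$ has at least $W$ siblings on each side, and $Ww/2\ge28D^2Bw+4w$. Any 22 consecutive cells have total $J$-length at least $11w'$. Hence

$$
I_b\subseteq[s-7w,\,s+7w],\qquad [s-28D^2Bw,\,s+28D^2Bw]\subseteq I_p,
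$$

$$
J_b\subseteq[s'-7w',\,s'+7w']\subseteq J_b^+.
$$

Let $f(v)=\#\{j:|j-s'|\le7w',\ y_j=v\}$. The test $(f,s,7w)$ depends only on $y$, the record and the slot. Its zone lies in $I_p$. Its short-window sum is at least $N_b$, and its long-window sum is at most $N(I_p,J_b^+)$. Since $b$ is peaked, $X$ passes the test.

*Step 6: union bound.* Every record that can arise specifies at least $\theta SQ/2$ tests with disjoint zones in $[1,i_L]$. It also specifies the condition $X_{i_L}=y_{j_L}$. Put $\Gamma=\max_j\sqrt{\pi(y_j)/\pi(u)}$. By Lemma 2, the chain meets the requirements of a fixed record with probability at most $(4/D)^{\theta SQ/2}\Gamma\le8^{-SQ}\Gamma$. By (5), the event in the theorem has probability at most

$$
2^{-SQ}\Gamma\le M^{-13Q}\Gamma\le\Gamma/t. \qquad ∎
$$

### 7.2 Analysis of Walks on Graphs

The next estimate is of a standard kind; compare [16]. We include a proof for completeness.

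**Lemma 3.** *Let $1\le K\le n^2$. From any start, a walk of length $K$ visits $v$ at most $44(d_v/d)\sqrt K$ times in expectation.*

*Proof.* By the strong Markov property, the expectation is at most $U=\sum_{i<K}P^i(v,v)$. If $d\ge\sqrt K$, then $U\le1+K/d\le2\sqrt K$.

Otherwise put $\alpha=1/K\le1/2$, so that $1/n\le\sqrt\alpha<1/d$. Let $\phi(z)=\Pi_\alpha(v,z)/d_z$ and $a=\phi(v)$. Since $U\le eKd_va$, it suffices to prove $a\le16\sqrt\alpha/d$.

Reversibility gives $\phi=\alpha\mathbf 1_v/d_v+(1-\alpha)P\phi$. Taking the degree-weighted inner product with $\phi$ yields

$$
\sum_{\{z,z'\}\in E}(\phi(z)-\phi(z'))^2\le\frac{\alpha a}{1-\alpha}\le2\alpha a.
$$

Since $\sum_zd_z\phi(z)=1$, the set $F=\{\phi>a/2\}$ has at most $2/(ad)$ vertices. If $F=V$, then $a\le2/(nd)\le2\sqrt\alpha/d$.

If not, take a shortest path from $v$ to $V\setminus F$, with $k$ edges. Cauchy–Schwarz gives $a^2/(4k)\le2\alpha a$, that is, $a\le8\alpha k$. Consider the path vertices with indices $0,3,6,\dots$ not exceeding $k-2$. Their closed neighborhoods are disjoint and lie in $F$. Thus $k\le1+3|F|/d$, and so $a\le8\alpha+48\alpha/(ad^2)$. Either $a\le16\alpha$ or $a^2\le96\alpha/d^2$. Both imply the claim. ∎

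We now apply Theorem 1 to pieces of a long walk. Fix $\beta\in(0,1/2)$, the corresponding $c$, a number $\kappa\ge1$, and an integer $1\le K\le\min\{t,n^2\}$. Put $m=\lceil t/K\rceil$, so that $mK\le2t$.

Extend $X$ to length $mK$ and cut it into pieces $X^1,\dots,X^m$ of length $K$. A pair $(i,j)$ lies in *column* $a=\lceil i/K\rceil$ and in *square* $(a,\lceil j/K\rceil)$.

**Lemma 4.** *For each square $(a,b)$, let $y^{ab}$ be a word of at most $K$ vertices that contains no $\kappa$-hub and is determined by $X^1,\dots,X^{a-1}$. There are a random variable $\xi\ge0$ and a number $\mu$ such that*

$$
\mathbb Ee^{2\xi}\le e^{2\mu},\qquad K\mu\le C_\beta\,t\sqrt{\kappa K^{\beta-1/2}},
$$

*and the following holds. Every alignment with at most $\mathrm{LCS}(X^a,y^{ab})$ pairs in each square $(a,b)$ has size at most $4tK^{-c}+K\xi$. Here $\mu$ depends only on $\beta,\kappa,K,t$, and $C_\beta$ only on $\beta$.*

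*Proof.* Call $(a,b)$ *bad* if $\mathrm{LCS}(X^a,y^{ab})\ge K^{1-c}$. Condition on the earlier pieces and on the first vertex of $X^a$. Lemma 3 gives $\mathbb EN(X^a,y^{ab})\le44\kappa K^{3/2}$. For $K\ge t_0$, Markov's inequality and Theorem 1 with $\pi(z)=d_z$ bound the conditional probability of being bad by

$$
44\kappa K^{\beta-1/2}+\sqrt\kappa/K.
$$

Hence, for every $K$, this probability is at most $p=C'_\beta\kappa K^{\beta-1/2}$, where $C'_\beta$ depends only on $\beta$.

Let $\xi$ be the greatest length of a sequence of bad squares with $a$ strictly increasing and $b$ weakly increasing. Revealing the pieces in order gives, for $k\le m$,

$$
\Pr[\xi\ge k]\le\binom mk\binom{m+k-1}kp^k\le\frac{(2m^2p)^k}{k!^2}.
$$

Since $\xi\le m$, Lemma 1 gives the moment bound with $\mu=em\sqrt{2p}$.

An alignment meets fewer than $2m$ squares. Those that are not bad contribute at most $2mK^{1-c}\le4tK^{-c}$ pairs. The bad squares it meets lie in at most $\xi$ columns, and each column holds at most $K$ of its pairs. ∎

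**The Proof of Theorem 2.** Apply Lemma 4 with $K=s^2$, $\kappa=s^{1-\epsilon}$ and $\beta=\epsilon/4$. There are no $\kappa$-hubs, so we can let $y^{ab}$ be the $b$-th piece of $y$. We have $\kappa K^{\beta-1/2}=K^{-\epsilon/4}$ and $\mathbb E\xi\le\mu$. Therefore

$$
\mathbb E\,\mathrm{LCS}(X,y)\le4tK^{-c}+C_\beta\,tK^{-\epsilon/8}. \qquad ∎
$$

**The Proof of Theorem 3.** By (1), only the last inequality needs proof. Take $\beta=1/4$, fix $K$ as in Lemma 4, and condition on $Y$.

A *key* $\sigma$ is an alignment in $\{1,\dots,t\}^2$ whose letters $Y_j$ are distinct. There are at most $\binom tr^2$ keys of size $r$.

For a fixed key, form $y^{ab}$ from the $b$-th piece of $Y$ as follows. Replace a letter by $X_i$ if it equals $Y_j$ for some $(i,j)\in\sigma$ such that $i\le(a-1)K$ and $X_i$ is not a $\kappa$-hub. Delete all other letters. These words satisfy the hypothesis of Lemma 4, which provides a variable $\xi_\sigma$.

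Put $\Xi=\max_\sigma(\xi_\sigma-2|\sigma|\ln K)$. Then

$$
\mathbb Ee^{2\Xi}\le e^{2\mu}\sum_r\binom tr^2K^{-4r}\le e^{2\mu}(1+K^{-2})^{2t}.
$$

By Jensen's inequality, $\mathbb E\,\Xi\le\mu+t/K^2$.

Take an alignment attaining $L^*(X,Y)$. Let $\sigma$ consist of the first pair at which each letter of $Y$ is used. Then $|\sigma|\le\min\{R(X),R(Y)\}$. Remove from the alignment:

- all pairs at which $X$ is at a $\kappa$-hub;
- all pairs lying in the same column as the key pair of their letter. There are at most $K|\sigma|$ of these.

For every remaining pair $(i,j)$ in square $(a,b)$, the letter $Y_j$ was replaced by $X_i$ in $y^{ab}$. So Lemma 4 bounds the number of remaining pairs by

$$
4tK^{-c}+K\xi_\sigma\le4tK^{-c}+K\Xi+2K|\sigma|\ln K.
$$

Take expectations over $X$ and then over $Y$, and divide by $t$:

$$
wp_t^*\le\eta_\kappa+K(1+2\ln K)\rho_t+4K^{-c}+C_{1/4}\sqrt\kappa\,K^{-1/8}+K^{-1}. \tag{6}
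$$

Finally, let $\delta=\max\{\rho_t,1/n\}$ and $K=\lceil\delta^{-1/2}\rceil$. Since $1/t\le\rho_t\le1$, we have $K\le\min\{t,n\}$ and $\rho_t\le4/K^2$. Put $c'=\min\{c,1/8\}$. Every term of (6) after the first is $O(\sqrt\kappa\,K^{-c'})$, and $K^{-c'}\le(\rho_t+1/n)^{c'/2}$. This proves the theorem with exponent $c'/2$. ∎
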